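# Logarithmic Decision Stability for Hamilton–Jacobi Navigation in Periodic Multiscale Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Kong and Yang showed that a flow-model error of size $\eta$ in $C^2$ displaces a nondegenerate time-optimal route by $O(\eta)$ and causes regret $O(\eta^2)$. We ask how much of this holds uniformly in the microscale, for smooth subcritical periodic flows in the plane. Put $L=\log(1/\eta)$. As the microscale vanishes, the largest displacement is $O(1/L)$ in every direction, $O(1/L^2)$ in each badly approximable direction, and $O(\log L/L^2)$ on average over directions. We construct one incompressible flow, arbitrarily small in $C^1$, that attains all three rates on an open cone of directions. The model in this example resolves the microstructure exactly and errs only by a smooth large-scale shear. In every irrational direction of the cone, the limiting regret is at least $c\eta/L^3$ along a sequence of errors. Hence no regret bound $O(\eta^{1+\theta})$ with $\theta>0$ is uniform in the microscale.

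## 1. Introduction

A vehicle crossing an ocean current passes through many small eddies and jets, and it plans with a model that is slightly wrong. An estimate of the resulting decision error is most useful if it does not deteriorate as the number of eddies along the route grows.

Hu, Kong and Yang [10] study this error for a fixed true flow and identify two regimes. A unique nondegenerate route responds linearly to the model error, with quadratic regret [10, Theorem 3.2]. Two tied routes can be exchanged by an arbitrarily small error. The constants in the first regime depend on the true flow, and so on its microscale $\varepsilon$. For the limit $\varepsilon\to0$, they observe under a $\Gamma$-convergence hypothesis that optimal routes converge when the homogenized minimizer is unique [10, §3.1]. This leaves open whether the linear and quadratic estimates then hold uniformly in $\varepsilon$.

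We show that they do not, and we find the displacement law that replaces them. The obstruction appears already for purely periodic flows, whose homogenized route is a unique straight segment. Nearby routes can follow one periodic path of the microstructure and then another. The cost of such a detour can be exponentially small in the periods, while its width is only polynomially small. Route stability is therefore governed by the rational approximations of the direction of travel.

Our tools come from the theory of minimal geodesics on the two-torus, due to Hedlund [9] and extended to nonreversible metrics in [15, 17]. The homogenized travel time, or stable norm, is known to be strictly convex, and its differentiability was analyzed by Mather [13] and Bangert [3]. The idea that hyperbolicity makes such functions exponentially flat is also known. It appears in Aubry's solvable chains [1] and in the work of McShane and Rivin on punctured tori [14]. The closest result is that of Klempnauer and Schröder [11], who prove exponential flatness at hyperbolic directions of Finsler tori; see also Shi and Xue [16]. Our example uses the anti-integrable mechanism of [2].

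These flatness results bound the convexity from above. We prove an opposite bound that needs no dynamical hypothesis and applies to almost minimizing routes at finite $\varepsilon$. We also realize flatness uniformly on a cone of directions in an incompressible navigation problem. To our knowledge, this bound and the sharp rates that follow are new.

**Main results.** Theorem 3.1 bounds the displacement, for every smooth subcritical periodic flow, by the length of a Farey interval of order comparable to $L=\log(1/\eta)$, plus a microscale term. Theorem 4.1 gives a flow with a corresponding lower bound on an open cone. In the limit $\varepsilon\to0$, they yield the following sharp rates (Corollary 4.2).

| Direction of travel | Largest displacement under an error $\eta$ |
|---|---|
| worst case | $1/L$ |
| average | $\log L/L^2$ |
| badly approximable | $1/L^2$ |

Theorem 4.5 shows that the elementary regret bound $O(\eta)$ is optimal up to logarithms in every irrational direction of the cone. Proposition 4.6 shows that a single sinusoidal shear already attains the worst-case displacement. The lower bounds cover starting points that lie in the regular regime of [10] for each $\varepsilon$.

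Section 2 fixes the setting. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes.

## 2. Periodic Zermelo navigation and model error

This section recalls the classical facts we use and defines displacement and regret.

### 2.1. Travel time and the stable norm

The vehicle moves in $\mathbb R^2$ with unit speed relative to a flow $w$, where $\sup|w|<1$. A route $\gamma$ takes time $\mathcal J_w(\gamma)=\int F_w(\gamma,\dot\gamma)$. Here the Randers metric $F=F_w(x,\xi)$ is the positive solution of $|\xi/F-w(x)|=1$ [4]. The heading and momentum are
$$
u=\xi/F-w,\qquad p=\nabla_\xi F=\frac{u}{1+u\cdot w}.
$$

Let $b$ be smooth and $\mathbb Z^2$-periodic, with $\max|b|<1$. The true flow is
$$
v(x)=b(x/\varepsilon).
$$
This is the multiscale model of [10] without slow variation. Constants $c,C>0$ depend only on $b$ unless indicated. Both $\varepsilon$ and the error size $\eta$ are smaller than such a constant. All routes in our statements have bounded length, so a large planning domain would give the same results.

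Write $d(y,y')$ for the minimum time from $y$ to $y'$ in the flow $b$. Minimizing arcs, parameterized by time, solve Zermelo's equations for $u=(\cos\vartheta,\sin\vartheta)$:
$$
\dot y=u+b,\qquad
\dot\vartheta=\sin^2\!\vartheta\,\partial_1b_2+\sin\vartheta\cos\vartheta\,(\partial_1b_1-\partial_2b_2)-\cos^2\!\vartheta\,\partial_2b_1. \tag{2.1}
$$
Let $\Lambda\supseteq\mathbb Z^2$ be a lattice of periods of $b$, and put $\|m\|=\min_y d(y,y+m)$ for $m\in\Lambda$. We use the following results of Hedlund [9], in their nonreversible form [15, 17].

- **(H1)** The function $\|\cdot\|$ extends to a convex, positively homogeneous function on $\mathbb R^2$, the *stable norm*. It need not be symmetric.
- **(H2)** An arc attaining $\|m\|$, $m\ne0$, extends to a curve with $A(t+\|m\|)=A(t)+m$, all of whose subarcs are minimizing. We call $A$ an *axis* of class $m$. Two $\Lambda$-translates of an axis coincide or are disjoint.
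- **(H3)** Every axis lies within distance $C$ of a straight line.

The next lemma is also classical [5, 9]. Appendix A derives it from (H1)–(H3).

**Lemma 2.1.** *We have $|d(y,y')-\|y'-y\||\le C$, and every minimizing arc lies within distance $C$ of its chord. In particular, the forward and backward halves of an axis of class $m$ lie within distance $C$ of the rays $A(0)\pm\mathbb R_+m$.*

For the flow $v$, the minimum time is $d_\varepsilon(x,x')=\varepsilon d(x/\varepsilon,x'/\varepsilon)$, and these errors become $C\varepsilon$. Two axes of linearly independent classes always meet. After scaling by $\varepsilon$, a common lattice translation places a meeting point within $\varepsilon$ of any prescribed point.

### 2.2. Missions, regret and displacement

A *mission* consists of a point $x_0$ and a closed target disc $\Gamma$ of radius $\rho\in[0,1]$. Let $x_1\in\Gamma$ minimize $\|x_1-x_0\|$, and put $z=x_1-x_0$. We consider missions with $|z|=1$ and $z$ a positive multiple of $(1,\omega)$, where $\omega\in[0,1]$ is the *slope*. The other octants follow from the symmetries of $\mathbb Z^2$. Every slope occurs for every $\rho$.

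We use the coordinates
$$
\lambda(x)=(x-x_0)\cdot z,\qquad h(x)=\det(z,x-x_0),
$$
and the microscale error
$$
\bar\varepsilon=\varepsilon+\sqrt{\rho\varepsilon}.
$$
Routes run to $\Gamma$ from a fixed start, which may be any point within $\varepsilon$ of $x_0$. Let $V_w$ be the minimum time in the flow $w$. The regret and displacement of a route are
$$
\mathcal R(\gamma)=\mathcal J_v(\gamma)-V_v,\qquad
\mathcal D(\gamma)=\max_{x\in\gamma}\operatorname{dist}(x,[x_0,x_1]).
$$

By minimality of $x_1$, there is a subgradient $P$ of $\|\cdot\|$ at $z$ with $P\cdot(y-x_1)\ge0$ on $\Gamma$. Since $\Gamma$ is a disc, $|P||y-x_1|^2\le2\rho\,P\cdot(y-x_1)$ there. By Lemma 2.1, a route ending at $y$ has regret at least $P\cdot(y-x_1)-C\varepsilon$. Therefore
$$
|y-x_1|\le C\sqrt{\rho\,(\mathcal R(\gamma)+\varepsilon)}. \tag{2.2}
$$
In particular, every true optimal route has $\mathcal D\le C\bar\varepsilon$.

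### 2.3. Committed routes and executed policies

An *$\eta$-model* is a $C^2$ flow $\widehat v=v+e$ with $\sup|e|\le\eta$. Differentiating the equation for $F$ gives
$$
F_{\widehat v}=F_v\,\bigl(1-e\cdot p+O(\eta^2)\bigr). \tag{2.3}
$$
An *executed trajectory* is a Lipschitz solution of $\dot X=v(X)+u(t)$ from the start to its first arrival at $\Gamma$. Here $u(t)$ must be, for almost every $t$, the initial heading of a $\widehat v$-optimal route from $X(t)$. Its regret is the executed-policy regret of [10].

**Lemma 2.2.** *Every executed trajectory satisfies $\mathcal J_{\widehat v}(X)\le V_{\widehat v}+C_0\eta^2$.*

*Proof.* Let $\widehat V(x)$ be the model value from $x$, and put $\widehat p=u/(1+u\cdot\widehat v)$. Varying the initial point of the optimal route shows that $-\widehat p$ is a supergradient of $\widehat V$ at $X(t)$; see [6]. Thus $\frac{d}{dt}\widehat V(X)=-\widehat p\cdot\dot X$ wherever both $X$ and $\widehat V\circ X$ are differentiable.

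Since $\dot X=(\widehat v+u)-e$, Taylor expansion in the velocity gives
$$
\widehat p\cdot\dot X=1+O(\eta),\qquad F_{\widehat v}(X,\dot X)=\widehat p\cdot\dot X+O(\eta^2).
$$
The first relation bounds the arrival time. Integrating the second proves the claim. ∎

A *plan* for an $\eta$-model is any route with $\mathcal J_{\widehat v}\le V_{\widehat v}+C_0\eta^2$. Statements about plans thus cover committed routes, and also executed trajectories whenever these exist. By (2.3), every plan has bounded length and
$$
\mathcal R(\gamma)\le C\eta. \tag{2.4}
$$

*Remark 2.3.* In [10], displacement is the $C^0$ distance between the committed and true routes in constant-speed parameterization. This lies between $\mathcal D-C\bar\varepsilon$ and $C(\mathcal D+\bar\varepsilon+\eta)$. Indeed, Lemma 2.1 and (2.4) give $\|\gamma(r)-x_0\|=r\|z\|+O(\varepsilon+\eta)$ for $r\in[0,1]$, so $\gamma(r)=x_0+rz+O(\mathcal D+\varepsilon+\eta)$.

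*Remark 2.4.* For $\rho>0$ and each $\varepsilon$, the cut locus of $\Gamma$ is a closed null set [12]. From a start outside it, the optimal route is unique and free of focal points, and the value is smooth near the route. The start may therefore be chosen in the regular regime of [10, Assumption 3.1] for every $\varepsilon$.

## 3. Upper bound: logarithmic route stability

We first show that the microstructure cannot destroy route stability completely. Let $\mathcal F_Q$ be the set of fractions in $[0,1]$ with denominator at most $Q$. Consecutive elements $a''/q''<a'/q'$ satisfy $a'q''-a''q'=1$ and $q'+q''>Q$. Let $g_Q(\omega)$ be the length of such an interval containing $\omega$, and let $\delta_Q(\omega)=\operatorname{dist}(\omega,\mathcal F_Q)$. Then $Q^{-2}\le g_Q\le Q^{-1}$.

**Theorem 3.1.** *For every smooth periodic $b$ with $\max|b|<1$, there are $C,C_1$ such that, for every mission, route $\gamma$ and integer $Q\ge1$,*
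$$
\mathcal R(\gamma)\le e^{-C_1Q}\quad\Longrightarrow\quad \mathcal D(\gamma)\le C\bigl(g_Q(\omega)+\bar\varepsilon\bigr).
$$
*In particular, the conclusion holds for every plan for an $\eta$-model, with $Q=\lfloor c\log(1/\eta)\rfloor$.*

This extends Hedlund's theorem from minimizers to almost minimizers. The proof rests on a lower bound for the cost of turning from one axis onto another. Define
$$
E(x,y,x')=d(x,y)+d(y,x')-d(x,x'),\qquad \Delta(m,n)=\|m\|+\|n\|-\|m+n\|.
$$
The excess $E$ is nonnegative. It does not increase when $x$ or $x'$ is moved toward $y$ along the corresponding minimizing arc.

**Lemma 3.2.** *Let $A,B$ be axes of linearly independent classes $m,n\in\mathbb Z^2$, with $A(0)=B(0)=y_*$. Then $\Delta(m,n)\ge e^{-C(|m|+|n|)}$, and*
$$
E\bigl(A(-t),y_*,B(t')\bigr)\ge e^{-C(|m|+|n|)}\min(t,t')\qquad(t,t'\ge1). \tag{3.1}
$$

*Proof.* We bound the crossing angle by a quantitative form of the Fine–Wilf argument for functions with two periods [7]. Put $S=\|m\|$ and $T=\|n\|$; both are at least $1/2$. Let
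$$
\mu=\max_{[0,S+T]}|A-B|,\qquad \alpha=|\dot A(0)-\dot B(0)|.
$$
Since $B(t+T)=B(t)+n$, we have $|A(t+T)-A(t)-n|\le2\mu$ on $[0,S]$. The function $A(t)-tm/S$ has period $S$, so averaging gives $|Tm/S-n|\le2\mu$. Hence
$$
1\le|\det(m,n)|\le2\mu|m|.
$$
Gronwall's inequality for (2.1) gives $\mu\le C\alpha e^{C(S+T)}$. Therefore $\alpha\ge e^{-C(|m|+|n|)}$.

The set $\{F_b(y_*,\cdot)\le1\}$ is a Euclidean unit disc, so $F_b(y_*,\dot A(0)+\dot B(0))\le2-c\alpha^2$. The straight segment from $A(-r)$ to $B(r)$ thus takes time at most $2r-cr\alpha^2+Cr^2$. Taking $r\le1/2$ to be a small multiple of $\alpha^2$ saves at least $\kappa=e^{-C(|m|+|n|)}$. The excess in (3.1) is consequently at least $\kappa$ for all $t,t'\ge1/2$.

With $t=S$ and $t'=T$, this reads $d(y_*-m,y_*+n)\le S+T-\kappa$. So $\Delta(m,n)\ge\kappa$. Periodicity and the triangle inequality also give $d(y_*-km,y_*+kn)\le k(S+T-\kappa)$. The excess in (3.1) is therefore at least
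$$
\kappa\max\bigl\{1,\lfloor\min(t,t')/(S+T)\rfloor\bigr\},
$$
which proves (3.1) after enlarging $C$. ∎

In particular, the stable norm is not linear on any open cone. For a subgradient $P$ at $z$, the nonnegative function $\phi(\xi)=\|\xi\|-P\cdot\xi$ therefore vanishes only on $\mathbb R_+z$. By compactness, uniformly in $z$ and $P$,
$$
\phi(\xi)\ge c|\xi|\quad\text{if the angle between $\xi$ and $z$ is at least }\pi/4. \tag{3.2}
$$

*Proof of Theorem 3.1.* Put $r=\mathcal R(\gamma)$ and $\mu=g_Q(\omega)+\bar\varepsilon$. Taking $C_1\ge4$ ensures $r\le\sqrt r\le\mu$. By (2.2), the endpoints $y_0,y_1$ of $\gamma$ lie within $C\mu$ of $x_0,x_1$.

Let $M$ be a large constant. Since $\gamma$ has bounded length, we may assume $M\mu\le1$. Suppose that $\mathcal D(\gamma)>M\mu$, and choose $w\in\gamma$ at distance exactly $M\mu$ from $[x_0,x_1]$. Writing $E_\varepsilon$ for the excess of $d_\varepsilon$, we have $E_\varepsilon(y_0,w,y_1)\le r$.

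Lemma 2.1 gives
$$
r\ge\phi(w-y_0)+\phi(y_1-w)-C\mu.
$$
Both vectors on the right have length at least $(M-C)\mu$. For large $M$, (3.2) forces both to make an angle less than $\pi/4$ with $z$. Thus $\lambda(y_0)<\lambda(w)<\lambda(y_1)$, and $H=|h(w)|\ge(M-C)\mu$. We treat $h(w)=H$; the other sign is identical.

Let $m=(q',a')$ and $n=(q'',a'')$ correspond to the ends of the Farey interval containing $\omega$. Take scaled axes $A,B$ of these classes, with $x_*=A(0)=B(0)$ within $\varepsilon$ of the point $(\lambda,h)=(\lambda(w),H/2)$. Their classes make angles at most $\mu$ with $z$. By Lemma 2.1, both axes traverse the slab $|\lambda|\le3$ inside the band
$$
|h-H/2|\le C\mu.
$$

A minimizing arc from $y_0$ to $w$ stays within $C\varepsilon$ of a chord of slope at most one, and it crosses this band. It therefore meets $A$ and $B$ at points $y_A^-,y_B^-$ with $\lambda\le\lambda(w)-H/3$. Likewise, a minimizing arc from $w$ to $y_1$ meets them at points $y_A^+,y_B^+$ with $\lambda\ge\lambda(w)+H/3$. By Lemma 2.1, the first two points precede $x_*$ on their axes and the last two follow it. In each case the time difference is at least $cH\ge\varepsilon$.

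Because $A$ is minimizing,
$$
d_\varepsilon(y_A^-,x_*)+d_\varepsilon(x_*,y_A^+)\le d_\varepsilon(y_A^-,w)+d_\varepsilon(w,y_A^+).
$$
Add the same inequality for $B$, and subtract $d_\varepsilon(y_A^-,y_B^+)+d_\varepsilon(y_B^-,y_A^+)$. This gives
$$
\begin{aligned}
E_\varepsilon(y_A^-,x_*,y_B^+)+E_\varepsilon(y_B^-,x_*,y_A^+)
&\le E_\varepsilon(y_A^-,w,y_B^+)+E_\varepsilon(y_B^-,w,y_A^+)\\
&\le2r.
\end{aligned}
$$
By (3.1), after scaling, the left side is at least $ce^{-CQ}H\ge ce^{-CQ}Q^{-2}$. This contradicts $r\le e^{-C_1Q}$ when $C_1$ is large. The statement about plans follows from (2.4). ∎

## 4. Lower bounds: sharp displacement and almost linear regret

Theorem 3.1 places no bound on the derivatives of the model error. The lower bounds need only the large-scale shear
$$
\widehat v=v+\eta\beta,\qquad \beta(x)=\sin(h(x))\,z. \tag{4.1}
$$
The field $\beta$ is divergence-free, and it and all its partial derivatives are bounded by one. It depends on the mission but not on $\varepsilon$ or $\eta$.

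### 4.1. Sharp displacement rates

**Theorem 4.1.** *There are a smooth, periodic, mean-zero, divergence-free flow $b$, with $\|b\|_{C^1}$ as small as desired, and a rational $\ell\in(0,1)$ with the following property. For every mission of slope $\omega\in(0,\ell)$, every plan $\gamma$ for (4.1) satisfies*
$$
\mathcal D(\gamma)\ge c\,\delta_Q(\omega/\ell)-C(\bar\varepsilon+\eta)\qquad\text{for all }Q\ge C_2\log(1/\eta).
$$

Let $\mathfrak D(\eta,\omega)=\limsup_{\varepsilon\to0}\sup\mathcal D(\gamma)$. The supremum runs over missions of slope $\omega$, $\eta$-models and their plans.

**Corollary 4.2.** *Put $L=\log(1/\eta)$. For every smooth periodic $b$ with $\max|b|<1$ and all small $\eta$,*
$$
\sup_\omega\mathfrak D(\eta,\omega)\le\frac CL,\qquad
\int_0^1\mathfrak D(\eta,\omega)\,d\omega\le\frac{C\log L}{L^2},\qquad
\mathfrak D(\eta,\omega)\le\frac{C_\omega}{L^2},
$$
*where the last bound is for badly approximable $\omega$. For the flow of Theorem 4.1, the three reverse inequalities hold with other positive constants, the last for badly approximable $\omega\in(0,\ell)$ and $\eta<\eta_\omega$.*

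The integral may be read as either an upper or a lower integral.

*Proof.* Apply Theorems 3.1 and 4.1, each with $Q\asymp L$. The worst-case rate follows from $\sup g_Q=1/Q$ and $\sup\delta_Q=1/(2Q)$. Both $\int_0^1g_Q$ and $4\int_0^1\delta_Q$ equal the sum of the squared Farey gaps. This sum is asymptotic to $12\log Q/(\pi^2Q^2)$ [8].

Finally, suppose that $|\omega-a/q|\ge c_\omega/q^2$ for all fractions. Then $\delta_Q(\omega)\ge c_\omega/Q^2$. If $q\le q'$ are the denominators of the interval containing $\omega$, then $c_\omega/q^2\le1/(qq')$ and $q'>Q/2$. Hence $g_Q(\omega)\le C_\omega/Q^2$. Bad approximability is preserved by division by the rational number $\ell$. ∎

The proof of Theorem 4.1 uses two lemmas. The first converts a small value of $\Delta(m,n)$ into a profitable detour. Define the *gain* of a route by
$$
G(\gamma)=\int\sin(h(\gamma))\,(z\cdot p)\,F_v(\gamma,\dot\gamma).
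$$
Routes of bounded length satisfy $|G|\le C\mathcal D$. By (2.3), a plan $\gamma$ for (4.1) and a route $\gamma'$ of bounded length satisfy
$$
\mathcal R(\gamma)-\eta G(\gamma)\le\mathcal R(\gamma')-\eta G(\gamma')+C\eta^2. \tag{4.2}
$$

**Lemma 4.3.** *Let $m,n\in\Lambda$ lie strictly to the left and right of $z$, respectively, at angles at most $1/10$. Let $\delta$ be the smaller angle. Suppose that $\Delta(m,n)\le\eta^2$ and that both classes have axes along which $z\cdot p\ge1/4$. Then every plan $\gamma$ for (4.1) satisfies*
$$
G(\gamma)\ge c\delta-C(\bar\varepsilon+\eta).
$$

*Proof.* By (4.2), it suffices to find a route $\gamma'$ with
$$
\mathcal R(\gamma')\le C\Delta(m,n),\qquad G(\gamma')\ge c\delta-C\bar\varepsilon. \tag{4.3}
$$
Let $\gamma_0$ be a true optimal route, so that $|h|\le C\bar\varepsilon$ on it. Fix a large constant $M$. If $\delta\le M\bar\varepsilon$, take $\gamma'=\gamma_0$.

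Otherwise, place the scaled axes $A,B$ of classes $m,n$ so that $x_*=A(0)=B(0)$ is within $\varepsilon$ of $(\lambda,h)=(1/2,\delta/4)$. They lie within $C\varepsilon$ of lines whose slopes are at least $\delta$ and at most $-\delta$, respectively. Thus $\gamma_0$ starts above $A$, lies below both axes when $\lambda=1/2$, and ends above $B$. It meets $A$ and later meets $B$.

The forward half of $A$ and the backward half of $B$ have $h\ge\delta/4-C\varepsilon$. The two meeting points are therefore $A(-t)$ and $B(t')$, with $0<t,t'\le C$. Define $\gamma'$ by replacing the part of $\gamma_0$ between them with $A|_{[-t,0]}$ followed by $B|_{[0,t']}$.

To estimate the regret, put $i=\lceil t/(\varepsilon\|m\|)\rceil$ and $j=\lceil t'/(\varepsilon\|n\|)\rceil$. Both are at most $C/\varepsilon$. Travel from $x_*-\varepsilon im$ along $A$ to $A(-t)$, along $\gamma_0$ to $B(t')$, and along $B$ to $x_*+\varepsilon jn$. This takes time
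$$
\varepsilon(i\|m\|+j\|n\|)-\mathcal R(\gamma').
$$
The endpoints differ by $\varepsilon(im+jn)$, so the time is at least $\varepsilon\|im+jn\|$.

Let $P'$ be a subgradient of the stable norm at $m+n$. The nonnegative numbers $\|m\|-P'\cdot m$ and $\|n\|-P'\cdot n$ sum to $\Delta(m,n)$. Hence
$$
\|im+jn\|\ge P'\cdot(im+jn)\ge i\|m\|+j\|n\|-\max(i,j)\Delta(m,n).
$$
This proves the first bound in (4.3).

The retained parts of $\gamma_0$ contribute $O(\bar\varepsilon)$ to the gain. On the new arcs, $-C\bar\varepsilon\le h\le1$ and $z\cdot p\ge1/4$. The arc whose class makes angle $\delta$ with $z$ contains a piece of length at least $1/10$ on which $h\ge\delta/8$. This proves the second bound. ∎

### 4.2. An incompressible flow with exponentially cheap detours

The flow consists of thin columns of weak eddies. Let $\chi\ge0$ be smooth, $1$-periodic and supported in $[0,\tau]+\mathbb Z$, with $\int_0^1\chi=1$. Let $1/\ell$ be an integer, and set
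$$
b(y)=\bigl(\ell^2\chi(y_1)\Psi'(y_2/\ell),\,-\ell^3\chi'(y_1)\Psi(y_2/\ell)\bigr),\qquad
\Psi(\zeta)=\frac{10}{4\pi^2}\sin2\pi\zeta. \tag{4.4}
$$
This flow is divergence-free and has mean zero. It has the lattice of periods $\Lambda=\mathbb Z\times\ell\mathbb Z$, and $\|b\|_{C^1}=O(\ell)$ for fixed $\chi$.

**Lemma 4.4.** *Fix $\tau$ sufficiently small and choose $\chi$. The following hold for all sufficiently small $\ell$.*

1. *Every axis of class $(q,\ell a)$, with $0\le a\le q$, has heading $|\vartheta|\le50\ell$.*
2. *If $a''/q''<a'/q'$ are consecutive in $\mathcal F_Q$, then $m=(q',\ell a')$ and $n=(q'',\ell a'')$ satisfy $\Delta(m,n)\le C2^{-Q/8}$.*

*Proof.* *The return map.* Use $t=y_1$ as the independent variable, and put $y_2=\ell\zeta$ and $\vartheta=\ell\sigma$. On $|\sigma|\le100$, equations (2.1) become
$$
\zeta'=\sigma+O(\ell^2),\qquad \sigma'=10\chi(t)\sin2\pi\zeta+O(\ell^2). \tag{4.5}
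$$
The errors are in $C^1$, with constants depending on $\chi$.

First omit the errors. Since $\int_0^1\chi=1$, Gronwall's inequality bounds the linearized flow over one period independently of $\tau$. During $[0,\tau]$, both $\zeta$ and its derivatives with respect to the initial data therefore change by $O(\tau)$. During $[\tau,1]$, $\sigma$ is constant.

Consequently, given $\kappa>0$, we can take $\tau$ and then $\ell$ so small that the time-one map of (4.5) on $\mathbb R\times[-50,50]$ is
$$
\sigma_+=\sigma+10\sin2\pi\zeta+r_1(\zeta,\sigma),\qquad
\zeta_+=\zeta+\sigma_++r_2(\zeta,\sigma), \tag{4.6}
$$
with $\|r_i\|_{C^1}\le\kappa$. Below, $\kappa$ is a small absolute constant.

*Headings.* Consider a point of an axis of class $(q,\ell a)$ that lies farthest to the left of that direction. The half-plane beyond this point lies on the left of the simple curve formed by the axis. The velocity there is thus a positive multiple of $(q,\ell a)$, so $|\sigma|\le2$.

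Suppose that $|\sigma|=50$ at another point. Follow the axis from each of the two points for a $t$-interval of length two. By (4.5), $\sigma$ changes by at most $21$. We obtain two graphs over intervals of the form $[i,i+1]$, with $|\zeta'|\le24$ on one and $|\zeta'|\ge28$ on the other.

Translate both graphs to $[0,1]$. Their difference changes by at least four, so they cross transversally after an integer shift in $\zeta$. This contradicts (H2) and proves part 1.

*Location of an axis.* Put $q=q'+q''>Q$ and $a=a'+a''$. By part 1, an axis of class $m+n$ is a graph with $\zeta(t+q)=\zeta(t)+a$. By (H2), for integers $i,j$ the periodic function $\zeta(t-i)+j-\zeta(t)$ has everywhere the sign of its mean $j-ia/q$.

In particular, $\zeta_k=\zeta(k)$ satisfies $0<\zeta_{k+1}-\zeta_k<1$. From (4.6),
$$
|\zeta_{k+1}-2\zeta_k+\zeta_{k-1}-10\sin2\pi\zeta_k|\le3\kappa.
$$
Hence $|\sin2\pi\zeta_k|\le1/5$, and each $\zeta_k$ is within $1/30$ of $\frac12\mathbb Z$.

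*A close return.* Let $\widetilde\zeta(t)=\zeta(t-q')+a'$ be the translate of the axis by $m$, and put $\xi_k=\widetilde\zeta_k-\zeta_k$. Since $a'q-aq'=1$, this sequence is positive and $q$-periodic, and
$$
\xi_0+\dots+\xi_{q-1}=1. \tag{4.7}
$$
Subtracting (4.6) for the two orbits first gives $|\widetilde\sigma_k-\sigma_k|\le C(\xi_k+\xi_{k+1})$, and then
$$
\bigl|\xi_{k+1}-2\xi_k+\xi_{k-1}-10(\sin2\pi\widetilde\zeta_k-\sin2\pi\zeta_k)\bigr|
\le C\kappa(\xi_{k-1}+\xi_k+\xi_{k+1}).
$$
These two constants $C$ are absolute.

If $\xi_k<1/4$, then $\zeta_k$ and $\widetilde\zeta_k$ lie within $1/30$ of the same point of $\frac12\mathbb Z$. The sine term then has modulus at least $60\xi_k$. For small $\kappa$, we conclude that
$$
\xi_k<1/4\quad\Longrightarrow\quad\xi_k\le\tfrac12\max(\xi_{k-1},\xi_{k+1}). \tag{4.8}
$$
By (4.7), at most four indices modulo $q$ have $\xi_k\ge1/4$. Some index $k$ is at distance at least $q/8-1$ from all of them. Iterating (4.8) gives $\xi_k\le2^{1-q/8}$.

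The arcs of the axis over $[k-q',k]$ and $[k,k+q'']$ have chords $m-(0,\ell\xi_k)$ and $n+(0,\ell\xi_k)$. Together they take time $\|m+n\|$. Appending a segment of length $\ell\xi_k$ to each gives $\|m\|+\|n\|\le\|m+n\|+C\xi_k$. This proves part 2. ∎

Part 2 also shows that the exponential form of Lemma 3.2 is optimal.

*Proof of Theorem 4.1.* Use the flow (4.4). We may assume that $\omega/\ell\notin\mathcal F_Q$. Let $m,n$ correspond to the interval of $\mathcal F_Q$ containing $\omega/\ell$, as in Lemma 4.4. Their angles with $z$ lie between $\ell\delta_Q(\omega/\ell)/2$ and $\ell$.

For small $\ell$, part 1 of that lemma gives $z\cdot p\ge1/4$ on their axes. Part 2 gives $\Delta(m,n)\le\eta^2$ when $Q\ge C_2\log(1/\eta)$. Lemma 4.3 now yields
$$
G(\gamma)\ge c\,\delta_Q(\omega/\ell)-C(\bar\varepsilon+\eta). \tag{4.9}
$$
The theorem follows from $G\le C\mathcal D$. ∎

### 4.3. Failure of quadratic regret

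A displaced route need not be costly, and the detour in Lemma 4.3 is very cheap. However, the gain must disappear as $\eta$ decreases, and the planner gives up gain only when keeping it costs time. This forces large regret at some intermediate error size.

Put $\eta_k=2^{-k}$. For each $\varepsilon$ and each large $k$, let $\gamma_k$ be any plan for $v+\eta_k\beta$, with the start independent of $k$.

**Theorem 4.5.** *For the flow of Theorem 4.1, fix a mission with irrational slope $\omega\in(0,\ell)$.*

1. *For infinitely many $k$, $\ \limsup_{\varepsilon\to0}\mathcal R(\gamma_k)\ge c\,\eta_k/k^3$.*
2. *If $\omega$ is badly approximable, then for every sufficiently small $\varepsilon$ there is $k\asymp\bar\varepsilon^{-1/2}$ with $\mathcal R(\gamma_k)\ge c\,\eta_k/k^3$. The constants in this part also depend on $\omega$.*

Part 1 excludes every estimate $\mathcal R\le C\|\widehat v-v\|_{C^2}^{1+\theta}$, $\theta>0$, whose constant and neighborhood are independent of $\varepsilon$. Part 2 quantifies the loss. If the quadratic bound of [10] holds for such a mission with constant $C_\varepsilon$ on a $C^2$ ball of radius $r_\varepsilon$, then
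$$
\max(C_\varepsilon,1/r_\varepsilon)\ge\exp(c_\omega\bar\varepsilon^{-1/2}).
$$

*Proof.* Apply (4.2) to the plan $\gamma_{k+1}$ and the competitor $\gamma_k$. Since regret is nonnegative,
$$
G(\gamma_k)-G(\gamma_{k+1})\le2\mathcal R(\gamma_k)/\eta_k+C\eta_k.
$$
Sum over $j\le k<j'$, and bound $G(\gamma_{j'})$ by Theorem 3.1:
$$
2\sum_{j\le k<j'}\frac{\mathcal R(\gamma_k)}{\eta_k}\ge G(\gamma_j)-Cg_{\lfloor cj'\rfloor}(\omega)-C(\bar\varepsilon+2^{-j}). \tag{4.10}
$$

For part 1, put $\nu=\omega/\ell$ and let $q_i$ be its continued-fraction denominators. If $1\le q\le Q=q_{i+1}-1$, the best-approximation property gives $|q\nu-a|>1/(2q_{i+1})$ for every integer $a$. Thus $\delta_Q(\nu)\ge1/(4Q^2)$ for infinitely many $Q$. Taking $j=\lfloor Q/C_2\rfloor$ in (4.9), we obtain
$$
G(\gamma_j)\ge c/j^2-C\bar\varepsilon
$$
for infinitely many $j$.

Suppose that $\limsup_{\varepsilon\to0}\mathcal R(\gamma_k)\le\theta\eta_k/k^3$ for all large $k$. In (4.10), let $\varepsilon\to0$ and then $j'\to\infty$. For the large values of $j$ just found, this gives $C\theta/j^2\ge c/j^2$. Hence $\theta$ is bounded below by a constant depending only on $b$.

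For part 2, take $j'=Mj$. By (4.9) and the estimates in the proof of Corollary 4.2, the right side of (4.10) is at least
$$
\frac{c_\omega}{j^2}-\frac{C_\omega}{M^2j^2}-C(\bar\varepsilon+2^{-j}).
$$
Choose the integer $M$ large, and then $j=\lfloor c'\bar\varepsilon^{-1/2}\rfloor$ with $c'$ small. This expression is then at least $c_\omega/(2j^2)$. The sum has fewer than $Mj$ terms, so one of them has the required size. ∎

### 4.4. A single Fourier mode

The fine-scale component in the regular experiment of [10] is a sinusoidal shear. On its own, such a shear produces the worst-case displacement at every subcritical amplitude, in directions that depend on the error size.

**Proposition 4.6.** *Let $b(y)=(U\cos2\pi y_2,0)$ with $0<U<1$. For each large $j$ there is a slope $\omega_j$ such that, for every mission of this slope with $\bar\varepsilon\le c/j$,*
$$
\mathcal D(\gamma_j)\ge c/j,\qquad \mathcal R(\gamma_k)\ge c\,\eta_k/k^2\quad\text{for some }k\in[j,Cj].
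$$

*Proof.* The flatness needed here is an instance of the rational case of [11], which we verify directly. Put $p_*=1/(1+U)$ and
$$
\Pi(y)=\Bigl(p_*,\sqrt{(1-p_*U\cos2\pi y_2)^2-p_*^2}\Bigr).
$$
This covector field is closed and satisfies $|\Pi|+b\cdot\Pi=1$. Hence $F_b(y,\xi)\ge\Pi(y)\cdot\xi$, with equality when the heading is $\Pi/|\Pi|$. It follows that $\|(1,0)\|=p_*$ and $\|(N,1)\|\ge p_*N+I$, where $I=\int_0^1\Pi_2\,dy_2$.

Near the integers, $\Pi_2\asymp\operatorname{dist}(y_2,\mathbb Z)$. The trajectory through $y_2=1/2$ with heading $\Pi/|\Pi|$ therefore approaches $y_2=0$ and $y_2=1$ exponentially fast in backward and forward time. Cut it at horizontal distance $N/2$ on each side, and join its ends to these lines. This gives $\|(N,1)\|\le p_*N+I+Ce^{-cN}$. Consequently
$$
\Delta\bigl((N,1),(1,0)\bigr)\le Ce^{-cN}.
$$

Over one period of an axis of class $(N,1)$, the integral of $F_b-\Pi\cdot\dot y$ is at most $Ce^{-cN}$. Its momentum is therefore $\Pi+o(1)$ at some point. Since $b$ is independent of $y_1$, the component $p_1$ is conserved, so $p_1=p_*+o(1)$ along the axis. On the axis $y_2=0$ of class $(1,0)$, the momentum is $(p_*,0)$.

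As $p_*>1/2$ and $|p|\le C$, Lemma 4.3 applies with $N=\lceil Cj\rceil$, $\omega_j=1/(2N)$ and $\eta=\eta_j$. It gives $G(\gamma_j)\ge c/j$, which proves the first claim. The second follows from (4.10) with $j'=Mj$ and $M$ large, since $g_Q\le1/Q$. ∎

## 5. Conclusion

For smooth subcritical periodic flows in the plane, the route stability that holds uniformly in the microscale is logarithmic, and its rate depends on the arithmetic of the direction of travel. The uniform regret exponent is one. Both losses occur with a unique homogenized route, a nondegenerate true route and an exactly resolved microstructure. Resolution rules based on a quadratic expansion of the regret, such as the allocation principle of [10], may therefore be justified only for very small errors when a route crosses many periods.

We have not determined the exact power of the logarithm in the regret. An upper bound for flows with slow spatial variation also remains open.

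## Appendix A. Minimizing arcs and their chords

We prove Lemma 2.1.

*Travel time.* By periodicity, the minimum defining $\|m\|$ is attained within distance one of any given point $y$. Hence $\|m\|\le d(y,y+m)\le\|m\|+C$. Rounding $y'-y$ to $\mathbb Z^2$ proves the first assertion.

*Backtracking.* Consider a minimizing arc from $y$ to $y'$, and let $P$ be a subgradient of the stable norm at $y'-y$. Split the arc into three parts and apply the first assertion to each. The chord $\xi$ of any subarc then satisfies
$$
P\cdot\xi\ge\|\xi\|-C. \tag{A.1}
$$
In particular, $-C\le P\cdot(w-y)\le\|y'-y\|+C$ for every point $w$ of the arc. It thus suffices to bound the distance from the arc to the line through $y$ and $y'$. For whole periods of an axis this is (H3), which proves the assertion about half-axes.

*Lateral deviation.* For a general arc, take $m\in\mathbb Z^2$ with direction arbitrarily close to that of $y'-y$, so that $P\cdot m>0$. Two translates of an axis of class $m$ bound a strip of width at most $C$ with $y$ and $y'$ in its interior. Each excursion of the arc from this strip begins and ends on one translate $A$.

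If the excursion ended farther forward on $A$, we could replace it by an arc of $A$. The resulting minimizer would coincide with $A$ by uniqueness for (2.1), contradicting $y\notin A$. The excursion therefore ends behind its starting point, and its chord satisfies $P\cdot\xi\le C$. By (A.1), it has bounded length. ∎

## References

1. S. Aubry, *Exact models with a complete devil's staircase*, J. Phys. C 16 (1983).
2. S. Aubry and G. Abramovici, *Chaotic trajectories in the standard map. The concept of anti-integrability*, Phys. D 43 (1990).
3. V. Bangert, *Geodesic rays, Busemann functions and monotone twist maps*, Calc. Var. Partial Differential Equations 2 (1994).
4. D. Bao, C. Robles and Z. Shen, *Zermelo navigation on Riemannian manifolds*, J. Differential Geom. 66 (2004).
5. D. Burago, *Periodic metrics*, Adv. Soviet Math. 9 (1992).
6. P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, 2004.
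7. N. J. Fine and H. S. Wilf, *Uniqueness theorems for periodic functions*, Proc. Amer. Math. Soc. 16 (1965).
8. R. R. Hall, *A note on Farey series*, J. London Math. Soc. (2) 2 (1970).
9. G. A. Hedlund, *Geodesics on a two-dimensional Riemannian manifold with periodic coefficients*, Ann. of Math. 33 (1932).
10. R. Hu, B. Kong and X. Yang, *Decision stability and model reduction for Hamilton–Jacobi navigation in multiscale flows*, arXiv:2611.22176.
11. S. Klempnauer and J. P. Schröder, *The stable norm on the 2-torus at irrational directions*, Nonlinearity 30 (2017); arXiv:1512.02447.
12. Y. Li and L. Nirenberg, *The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton–Jacobi equations*, Comm. Pure Appl. Math. 58 (2005).
13. J. N. Mather, *Differentiability of the minimal average action as a function of the rotation number*, Bol. Soc. Brasil. Mat. 21 (1990).
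14. G. McShane and I. Rivin, *A norm on homology of surfaces and counting simple geodesics*, Int. Math. Res. Not. (1995).
15. J. P. Schröder, *Tonelli Lagrangian systems on the 2-torus and topological entropy*, arXiv:1308.6518.
16. T. Shi and J. Xue, *On Aubry's completeness conjecture*, arXiv:2605.00305.
17. E. M. Zaustinsky, *Extremals on compact E-surfaces*, Trans. Amer. Math. Soc. 102 (1962).
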